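\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{A}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\sD}{\sqrt{\Delta}}
\newcommand{\Dk}{\mathsf{D}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\KL}{\mathrm{KL}}
\title{Minimax adaptive estimation of the diffusion coefficient
of a diffusion with jumps of infinite activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary L\'evy-driven jump diffusion is sampled $n$ times with step
$\Delta$. Its diffusion coefficient $\sigma^2$ has Besov regularity
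$\alpha\ge1$, its drift and jump coefficients are only Lipschitz, and its
L\'evy measure has a bounded moment of order $\beta\in(0,2)$. We prove that the
minimax integrated squared risk for $\sigma^2$ is of exact order
$n^{-2\alpha/(2\alpha+1)}+(\Delta/\ln n)^{2-\beta}$, for every polynomially
small step with $n\Delta\ge\ln^3n$. The upper bound follows from an oracle
inequality for an estimator which uses neither $\alpha$ nor $\beta$. The
remainder in the earlier oracle inequality for this model was
$\Delta^{1-\beta/2}\ln^4n$.
\end{abstract}

\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Pour une diffusion \`a sauts stationnaire \'echantillonn\'ee $n$ fois au pas
$\Delta$, le risque quadratique minimax pour $\sigma^2$ est d'ordre
$n^{-2\alpha/(2\alpha+1)}+(\Delta/\ln n)^{2-\beta}$, o\`u $\alpha\ge1$ mesure la
r\'egularit\'e de $\sigma^2$ et $\beta\in(0,2)$ l'activit\'e des sauts. Cette
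vitesse est atteinte par un estimateur adaptatif en $\alpha$ et en $\beta$.
\end{abstract}

\section{Introduction}

Let $(X_t)_{t\ge0}$ be a stationary and exponentially mixing solution of
\begin{equation}\label{eq:sde}
dX_t=b(X_t)dt+\sigma(X_t)dW_t+\xi(X_{t^-})dL_t.
\end{equation}
Here $W$ is a Brownian motion, $L$ is a centred pure jump L\'evy process with
L\'evy measure $\nu$, and $X_0$, $W$, $L$ are independent. The data are
$X_0,X_\Delta,\dots,X_{n\Delta}$, with $\Delta\to0$ and $n\Delta\to\infty$. We
want to recover $\sigma^2$ on a compact interval when $b$, $\xi$ and $\nu$ are
unknown. The difficulty depends on the regularity $\alpha$ of $\sigma^2$ and on
an exponent $\beta<2$ such that $\int|z|^\beta\nu(dz)$ is bounded.

Without jumps, the reference rate for the squared risk is
$n^{-2\alpha/(2\alpha+1)}$ (see \citet{hoffmann} and \citet{cgr}). For the model
\eqref{eq:sde}, \citet{mancinireno} study kernel estimators built on truncated
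squared increments. The closest work to ours is \citet{schmisser}, which we
quote from its arXiv version. Its Theorem~10 is an oracle inequality for a
penalized least squares estimator of $\sigma^2$, with remainder
$\Delta^{1-\beta/2}\ln^4n$, and the minimax rate is left open there.
\citet{adgl} obtain a remainder slightly larger than $\Delta$ when the jumps
come from a Hawkes process. More is known when $X$ is a L\'evy process, so that
$\sigma^2$ is a number. \citet{asj} reach the squared error
$n^{-1}+\Delta^{2-\beta}$. \citet{reiss} and \citet{jacodreiss} gain a
logarithmic factor with the empirical characteristic function, and the second
paper proves that this is optimal for $\Delta=1/n$. \citet{jacodtodorov} and
\citet{bull} localize characteristic functions in time. They obtain faster rates
under structural conditions on the jumps, which are not imposed here.

We prove that, for all $\alpha\ge1$ and $0<\beta<2$, the minimax risk in the
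model \eqref{eq:sde} is of order
\begin{equation}\label{eq:rate}
n^{-2\alpha/(2\alpha+1)}+\left(\frac{\Delta}{\ln n}\right)^{2-\beta}.
\end{equation}
The exponent of $\Delta$ in the remainder of \citet{schmisser} is thus doubled,
its logarithmic loss becomes a gain, and no further improvement is possible.

The estimator starts from the truncated squared increments, whose conditional
mean given $X_{k\Delta}=x$ is
\[
\sigma^2(x)+P(x)+\rho(x)+\textrm{negligible terms}.
\]
The discretization bias $P$ can be of order $\sD$, which is too large if
$\beta<1$. We remove it by looking at where the process lands when it starts
from a uniformly distributed point. The jump bias $\rho$ is too large by
logarithmic factors. Characteristic functions at frequency
$\sqrt{\ln(n)/\Delta}$ have the right bias, but they multiply the variance by a
power of $n$. However, $\rho$ varies slowly in $x$. We therefore use them only
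to correct a few local averages, and the extra variance is then harmless.

Section~\ref{sec:model} contains the assumptions and an expansion of the law of
an increment. Two auxiliary functions are estimated in Section~\ref{sec:aux}.
Section~\ref{sec:sigma} gives the estimator of $\sigma^2$, its risk and the lower
bound. All proofs are in Section~\ref{sec:proofs}.

\section{Model}\label{sec:model}

We write $a=\sigma^2$ and estimate it on $A=[0,1]$. Let $A_j=[-j,1+j]$. We fix
constants $R\ge1$ and $\sigma_0>0$, an integer $r\ge2$ and a number
$0<\epsilon\le1/(2r+1)$, which may be arbitrarily small.

\begin{assumption}\label{A1}
\begin{enumerate}
\item The functions $b,\sigma,\xi$ have Lipschitz constants at most $R$.
Moreover $|b(0)|\le R$, $|\xi|\le R$, $0\le\sigma\le\sigma_0$, and
$\sigma\ge1/R$ on $A_3$.
\item $\int z^2\nu(dz)=1$ and $\int|z|^\beta\nu(dz)\le R$ for some
$\beta\in[\epsilon,2-\epsilon]$.
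\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
The process is stationary, its absolute regularity coefficient at lag $t$ is at
most $Re^{-t/R}$, and $X_0$ has a density $\pi$ with $\pi\ge1/R$ on $A_2$.
\end{assumption}

\begin{assumption}\label{A3}
$n^{-1}\ln^3n\le\Delta\le n^{-1/R}$.
\end{assumption}

Compared with \citet{schmisser}, we need no eighth moment of $\nu$ and no lower
bound on $\xi$. The lower bound on $\pi$ is implicit there, in the comparison of
norms taken from \citet{cgr}. The measure $\nu$ need not be symmetric or have a
density.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on
$R,\sigma_0,r,\epsilon$, and on $\alpha$ where it appears. We assume throughout
that $n$ exceeds such a constant. Put $\ell=\ln n$ and
\begin{gather*}
K=\lceil\Delta^{-\epsilon/8}\rceil,\qquad w=1/\lceil\sqrt n/\ell\rceil,\qquad
\Lambda=\frac{\epsilon\ln K}{2\sigma_0^2},\qquad
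G=e^{\Lambda\sigma_0^2}=K^{\epsilon/2},\\
\tau=\Delta^{1-\beta/2},\quad\theta=\sD+\tau,\quad
\eta=\tau K^{-\epsilon}+\frac{K^3}{\sqrt n},\quad
\mathcal E_n=\Big(\frac\Delta\ell\Big)^{2-\beta}+\frac{\Delta^{-\epsilon}}n.
\end{gather*}
Only the first line enters the estimator. By A\ref{A3}, $w\le\sD$,
$\Lambda\asymp\ell$, and every power of $\ell$ is negligible with respect to
every positive power of $K$. Since $\epsilon\le\beta\le2-\epsilon$,
\begin{equation}\label{eq:orders}
\tau\Delta^{(\beta\wedge1)/2}\le\theta^2\lesssim\tau K^{-4},\qquad
K^2(w+\theta^2)\lesssim\eta,\qquad G^2\eta^2\lesssim\mathcal E_n\lesssim1.
\end{equation}

Let $Z_k=(X_{(k+1)\Delta}-X_{k\Delta})/\sD$ and let $\varphi_c$ be the density
of $\mathscr N(0,c)$. Set $\bar b=b$ if $\beta>1$ and
$\bar b=b-\xi\int\zeta\nu(d\zeta)$ if $\beta\le1$. Define
\begin{gather*}
J_\gamma u(y)=\Delta\int\Big[u\Big(y+\frac{\gamma\zeta}{\sD}\Big)-u(y)
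-\one_{\beta>1}\frac{\gamma\zeta}{\sD}u'(y)\Big]\nu(d\zeta),\\
k_c(y,z)=c^{-2}(|y|+|z-y|)\,\varphi_c(|y|+|z-y|).
\end{gather*}
For $x\in A_2$, with $c=a(x)$, $a_y=a(x+\sD y)$ and
$j_x(z)=J_{\xi(x)}[\varphi_c(z-\cdot)](0)$, let
\begin{equation}\label{eq:f}
f_x(z)=\varphi_{a_z}(z)+\frac12\int(a_y-a_z)k_c(y,z)dy
+\sD\,\bar b(x)\frac zc\varphi_c(z)+j_x(z).
\end{equation}
All our bias computations rest on the next result, which is obtained by Levi's
parametrix method.

\begin{prop}\label{prop:exp}
Let $x\in A_2$. On $[-K,K]$, the law of $Z_0$ given $X_0=x$ differs from
$f_x(z)dz$ by $O(K\theta^2)$ in total variation. If $\beta\le5/4$, it has a
density $p_x$ there, and $\norm{p_x-f_x}_{L^2([-K,K])}\lesssim K\theta^2$.
Moreover, for all $\beta$, all $x,x'\in A_2$ and $|z|\le K$,
\[
|j_x(z)|\lesssim\tau,\qquad|j_x(z)-j_{x'}(z)|\lesssim\tau|x-x'|^{\beta\wedge1},
\]
and $|f_x(z)-f_{x'}(z)|\lesssim w+\theta^2$ if $|x-x'|\le w$.
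\end{prop}

Let $S_m$ be the space of functions that are polynomials of degree less than $r$
on each dyadic interval of length $2^{-m}$. Its dimension on $A$ is $D_m=r2^m$,
and $\Pi_m$ denotes the $L^2$ projection on it. We set
$\mathscr M_n=\{m\ge0:2^m\le\sqrt n\}$ and
\[
\bias_m=\sup_{|v|\le1}\norm{(I-\Pi_m)\,a(\cdot+v)}_{L^2(A_1)}.
\]
If $\alpha<r$ and $a$ has norm at most $R$ in the Besov space
$\mathscr B^\alpha_{2,\infty}(A_2)$, then $\bias_m\lesssim D_m^{-\alpha}$ by
Whitney's inequality (see \citet{devore}).

A \emph{kernel of size $\lambda$} is a function $\kappa_c(y)$ of
$c\in[R^{-2},\sigma_0^2]$ and $y\in\mathbb R$, even in $y$ and $C^1$ in $c$,
such that $|\kappa_c(y)|+|\partial_c\kappa_c(y)|\le\lambda e^{-|y|}$. It defines
the function
\[
\Dk[\kappa](x)=\int\big(a(x+\sD y)-a(x)\big)\kappa_{a(x)}(y)dy,\qquad x\in A_1.
\]

\begin{lem}\label{lem:D}
For a kernel of size $\lambda$, any interval $T\subset A_1$ and any $m$,
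\[
|\Dk[\kappa]|\lesssim\lambda\sD,\qquad
\Big|\int_T\Dk[\kappa]\Big|\lesssim\lambda\Delta,\qquad
\norm{(I-\Pi_m)\Dk[\kappa]}_{L^2(A_1)}\lesssim\lambda(\bias_m+\Delta).
\]
\end{lem}

Two such functions, with kernels of size $O(1)$, play a special role:
\[
P=\Dk\Big[\int_0^1\varphi_{sc}\,ds\Big],\qquad Q=\Dk[\varphi_c/c].
\]

\section{Estimation of $\sigma^2+P+\rho$ and of $Q$}\label{sec:aux}

We first extract an almost uniform design from the data, an idea due to
\citet{hoffmann}. Divide $A_2$ into bins of length $w$, and call $B_k$ the bin
containing $X_{k\Delta}$. Given an integer $N$, the first \emph{sweep} $I_1$
consists, for each bin, of the first $N$ indices $k$ such that $X_{k\Delta}$
lies in that bin. The second sweep $I_2$ is defined in the same way from the
indices $k>\max I_1$. By ergodicity, both sweeps are well defined on the
infinite trajectory. If $(\mathscr F_t)$ is the filtration generated by
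$(X_0,W,L)$, then $\{k\in I_j\}\in\mathscr F_{k\Delta}$.

\begin{lem}\label{lem:design}
There are constants $c_1,c_2>0$ and an event $\Omega_n$, with
$\Prob(\Omega_n^c)\lesssim1/n$, on which each bin is visited at least $c_1nw$
times for $0\le k<n/2$, at least $c_1nw$ times for $n/2\le k<n$, and at most
$c_2nw$ times for $0\le k\le n$.
\end{lem}

In this section $N\asymp nw$ is deterministic. For $j=1,2$, consider
\begin{align*}
F_j(x)&=\frac1N\sum_{k\in I_j}Z_k^2\one_{|Z_k|\le\ell}\one_{B_k}(x),&&x\in A,\\
\Phi(x)&=\frac1N\sum_{k\in I_1}\cos(\sqrt{2\Lambda}Z_k)\one_{|Z_k|\le K}
\one_{B_k}(x),&&x\in A,\\
U_j(x)&=\frac1N\sum_{k\in I_j}\one_{|Z_k|\le K}\one_{B_k}(x-\sD Z_k)-1,
&&x\in A_1.
\end{align*}
In $U_j$, each bin is moved by the observed increments. Norms and scalar
products are those of $L^2(A)$ for $F_j$ and $\Phi$, and of $L^2(A_1)$ for
$U_j$. The \emph{noise} $M$ of one of these statistics is the sum obtained by
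centring the $k$th term conditionally on $\mathscr F_{k\Delta}$.

\begin{lem}\label{lem:dec}
\begin{enumerate}
\item $F_j=a+P+\rho+O(\eta)+M$, where $\rho$ is deterministic,
$|\rho|\lesssim\tau\ell^3$ and
$|\rho(x)-\rho(x')|\lesssim\tau\ell^3|x-x'|^\epsilon$.
\item $\Phi=e^{-\Lambda a}(1-\psi)+\Dk[\kappa^\circ]+O(\eta)+M$, where
$0\le\psi\lesssim\tau\Lambda^{\beta/2}$ and $\kappa^\circ$ has size $O(1)$. Here
$\E M(x)^4\lesssim1/n$, and $\E\langle M,t\rangle^2\lesssim\norm t^2/n$ for
deterministic $t$.
\item If $\beta\le5/4$, then $U_j=Q+e_j+M$ with $\norm{e_j}\lesssim\eta$.
\item In cases 1 and 3, for $m\in\mathscr M_n$,
$\E\norm{\Pi_mM}^2\lesssim D_m/n$. If $j=2$ and $t\in S_m$ is a function of the
first sweep with $\norm t\le1$, then
$\E\langle M,t\rangle^2\lesssim\eta^2/\ell$.
\end{enumerate}
\end{lem}

\subsection{Estimation for fixed $m$}

Let $(V_j,V)$ stand either for $(F_j,a+P+\rho)$ or, when $\beta\le5/4$, for
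$(U_j,Q)$. Lemma~\ref{lem:dec} gives at once
\begin{equation}\label{eq:fixed}
\E\norm{\Pi_mV_1-V}^2\lesssim\norm{V-\Pi_mV}^2+\frac{D_m}n+\eta^2.
\end{equation}
Only the conditional mean of the jump contribution is counted as a bias, and its
fluctuations go into the noise. This is why $\tau^2$ will appear in the risk
instead of $\tau$.

\subsection{Adaptive estimator}

We select the dimension by the classical hold-out rule, with the second sweep as
a test sample:
\[
\hat m\in\arg\min_{m\in\mathscr M_n}\norm{\Pi_mV_1-V_2}^2,\qquad
\hat V=\Pi_{\hat m}V_1.
\]
This defines $\hat F$ and $\hat U$ for every $\beta$.

\begin{prop}\label{prop:holdout}
In the two cases covered by \eqref{eq:fixed},
\[
\E\norm{\hat V-V}^2\lesssim\min_{m\in\mathscr M_n}
\Big\{\norm{V-\Pi_mV}^2+\frac{D_m}n\Big\}+\eta^2.
\]
\end{prop}

\section{Estimation of $\sigma^2$}\label{sec:sigma}

\subsection{Adaptive estimator}

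We first remove $P$, by expressing it in terms of $Q$. The fact that the
positions of a diffusion carry information on $\sigma^2$ is also exploited,
through the invariant density, by \citet{ghr} and \citet{chorowski}. Let $H$ be
the even function such that
\[
\int e^{iuy}H(y)dy=\frac1{e^{u^2/2}-1}-\frac2{u^2}.
\]
The right-hand side is smooth, and it is integrable together with all its
derivatives. Hence $|H(y)|\lesssim(1+|y|)^{-4}$. Comparing Fourier transforms,
\begin{equation}\label{eq:H}
(\delta_0+H)*(\varphi_1-\delta_0)=\int_0^1\varphi_s\,ds-\delta_0.
\end{equation}
Put $\mathcal H_sf(x)=f(x)+\int H(y)f(x+s\sD y)dy$. Let $\hat Q$ be $\hat U$
clipped to $[-\ell\sD,\ell\sD]$ and extended by $0$ outside $A_1$. Let
$\hat s(x)$ be the square root of $\hat F(x)$ clipped to $[0,\sigma_0^2]$. We
set
\[
\tilde a(x)=\hat F(x)-\hat s(x)^2\,\mathcal H_{\hat s(x)}\hat Q(x),
\qquad x\in A.
\]

To remove $\rho$, we use a version of the estimator of \citet{jacodreiss}
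localized in space,
\[
\check a(x)=-\frac1\Lambda\ln\Big(\Phi(x)\vee\frac1{2G}\Big).
\]
Let $\Av_h$ be the operator that averages a function over each interval of the
regular partition of $A$ with mesh $h$. We keep only $K$ averages of $\check a$:
\[
\hat a=\tilde a+\Av_{1/K}(\check a-\tilde a).
\]
Finally, $\hat\sigma^2$ is $\Av_w\hat a$ clipped to $[0,\sigma_0^2]$. It is
computed with $N=\hat N$, the largest power of $2$ for which $\max I_2<n$. If
there is no such power, $\hat\sigma^2=0$. This estimator depends only on the
data and on $\sigma_0,r,\epsilon$.

We bound both the integrated and the empirical risk. With
$\norm t_n^2=n^{-1}\sum_{k=1}^n(t^2\one_A)(X_{k\Delta})$, let
\[
\mathscr R_n(\hat\sigma^2)=\E\norm{\hat\sigma^2-\sigma^2}^2_{L^2(A)}
+\E\norm{\hat\sigma^2-\sigma^2}_n^2.
\]
Let $\Theta(\alpha,\beta)$ be the set of models satisfying A\ref{A1} and
A\ref{A2} for which $\sigma^2$ has norm at most $R$ in
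$\mathscr B^\alpha_{2,\infty}(A_2)$.

\begin{thm}\label{thm:upper}
Under Assumptions A\ref{A1}--A\ref{A3},
\begin{equation}\label{eq:oracle}
\mathscr R_n(\hat\sigma^2)\lesssim\min_{m\in\mathscr M_n}
\Big\{\bias_m^2+\frac{D_m}n\Big\}
+\Big(\frac\Delta{\ln n}\Big)^{2-\beta}+\frac{\Delta^{-\epsilon}}n.
\end{equation}
The same bound holds with
$\norm{\sigma^2-\Pi_m\sigma^2}^2_{L^2(A)}+\Delta\ln^2n$ in place of
$\bias_m^2$. For all $\alpha\in[1,r)$ and $\beta\in[\epsilon,2-\epsilon]$,
\[
\sup_{\Theta(\alpha,\beta)}\mathscr R_n(\hat\sigma^2)\lesssim
n^{-2\alpha/(2\alpha+1)}+\Big(\frac\Delta{\ln n}\Big)^{2-\beta}.
\]
\end{thm}

The second form has the same bias and variance terms as the bound of
\citet{schmisser}. Its remainder is smaller by a power of $\Delta$ as soon as
$\epsilon<\beta/2$. The dimension is also no longer limited by
$\sqrt{n\Delta}$, so the optimal dimension $n^{1/(2\alpha+1)}$ is always
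available.

\subsection{Lower bound}

\begin{thm}\label{thm:lower}
Let $\alpha\ge1$, $\beta\in[\epsilon,2-\epsilon]$ and $\sigma_0\ge2$. If $R$ is
large enough, then under A\ref{A3}
\[
\inf_{\bar\sigma^2}\sup_{\Theta(\alpha,\beta)}
\E\norm{\bar\sigma^2-\sigma^2}^2_{L^2(A)}\gtrsim
n^{-2\alpha/(2\alpha+1)}+\Big(\frac\Delta{\ln n}\Big)^{2-\beta},
\]
where the infimum is over all estimators based on $X_0,\dots,X_{n\Delta}$.
\end{thm}

The proof only uses models with $b(x)=-x$, $\sigma\ge1$, a constant $\xi\ge1$
and a symmetric $\nu$ having moments of all orders. The bound therefore also
holds under the assumptions of Theorem~10 of \citet{schmisser}.

\begin{rem}
As $r$ and $\epsilon$ are arbitrary, \eqref{eq:rate} is the minimax rate for
every $\alpha\ge1$ and $0<\beta<2$. Take $\Delta=n^{-p}$ with $0<p<1$, and put
$p_*=\frac{2\alpha}{(2\alpha+1)(2-\beta)}$. The squared risks compare as
follows.
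\begin{center}
\begin{tabular}{|c|c|c|}\hline
$p$&bound of \citet{schmisser}&minimax risk\\\hline\hline
$p<p_*$&$\Delta^{1-\beta/2}\ln^4n$&$(\Delta/\ln n)^{2-\beta}$\\\hline
$p_*\le p\le2p_*$&$\Delta^{1-\beta/2}\ln^4n$&$n^{-2\alpha/(2\alpha+1)}$\\\hline
$p>2p_*$&$n^{-2\alpha/(2\alpha+1)}$&$n^{-2\alpha/(2\alpha+1)}$\\\hline
\end{tabular}
\end{center}
The rate of the model without jumps is reached for some $p<1$ if and only if
$\beta<1+1/(2\alpha+1)$, which allows jumps of infinite variation. For a
compound Poisson process ($\beta=0$), Theorem~\ref{thm:upper} applies with
$\beta=\epsilon$, and we do not claim an exact rate. The constants have not been
optimized for numerical use.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:exp}}

Write $\bar b_y$ and $\xi_y$ for the values of $\bar b$ and $\xi$ at $x+\sD y$.
Given $X_0=x$, the process $Y_s=(X_{s\Delta}-x)/\sD$ has generator
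$\frac12a_y\partial_y^2+\sD\,\bar b_y\partial_y+J_{\xi_y}$. By Gronwall's lemma,
$\E Y_s^2\lesssim1$ for $s\le1$.

\paragraph{Bound of the jump operator.}
If $\norm{u^{(i)}}_\infty\le t^{-i/2}$ for $i=0,1,2$ and
$|\gamma|,|\gamma'|\le R$, then
\begin{equation}\label{eq:J}
\norm{J_\gamma u-J_{\gamma'}u}_\infty\lesssim
\tau t^{-\beta/2}|\gamma-\gamma'|^{\beta\wedge1},\qquad
\norm{J_\gamma u}_\infty\lesssim\tau t^{-\beta/2}.
\end{equation}
Indeed, put $v=\zeta/\sD$. If $\beta\le1$, then
$|u(y+\gamma v)-u(y+\gamma'v)|\le2|(\gamma-\gamma')v/\sqrt t|^\beta$. If
$\beta>1$, the derivative in $\gamma$ of the integrand is
$v(u'(y+\gamma v)-u'(y))=O(|v/\sqrt t|^\beta)$. The second bound is the case
$\gamma'=0$.

Applied to $\varphi_c$ and to $\varphi_c-\varphi_{c'}$, \eqref{eq:J} gives the
bounds on $j_x$. For a constant $C$,
\begin{equation}\label{eq:k}
|k_c(y,z)|+|\partial_ck_c(y,z)|\lesssim e^{-(y^2+z^2)/C}.
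\end{equation}
So the first three terms of \eqref{eq:f} are uniformly Lipschitz in $x$. The
last assertion of the proposition follows from $w\le\sD$ and \eqref{eq:orders}.

\paragraph{Gaussian approximation.}
Let $g$ be continuous and vanish for $|z|\ge\Delta^{-1/2}$. On its support,
$a_z\in[R^{-2},\sigma_0^2]$. Put $u_t(y)=\int g(z)\varphi_{ta_z}(z-y)dz$ and
\[
\Xi_t(y)=\int g(z)\Big[\frac12(a_y-a_z)\partial_y^2+\sD\,\bar b_y\partial_y
+J_{\xi_y}\Big]\varphi_{ta_z}(z-y)\,dz.
\]
We have $|a_y-a_z|\lesssim\sD|y-z|$, $|\bar b_y|\lesssim1+|y-z|$, and
\begin{equation}\label{eq:gauss}
|v|^j|\varphi^{(i)}_{ta_z}(v)|\lesssim t^{(j-i)/2}\varphi_{2\sigma_0^2t}(v),
\qquad i,j\le2.
\end{equation}
Let $\norm g_{(t)}=\norm{\,|g|*\varphi_{2\sigma_0^2t}}_\infty$. With
\eqref{eq:J} we get, for $t\le2$,
\begin{equation}\label{eq:Xi}
\norm{\Xi_t}_\infty\lesssim(\sD\,t^{-1/2}+\tau t^{-\beta/2})\norm g_{(t)},
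\qquad\norm g_{(t)}\lesssim\norm g_\infty\wedge t^{-1/4}\norm g_{L^2}.
\end{equation}
From now on $\norm g_*$ denotes either $\norm g_\infty$ or, provided
$\beta\le5/4$, $\norm g_{L^2}$. In both cases
$\int_0^1(t^{-1/2}+t^{-\beta/2})\norm g_{(t)}dt\lesssim\norm g_*$.

Apply It\^o's formula to $u_{s+h-v}(Y_v)$, $0\le v\le s$, and let
$h\downarrow0$. As $u_h\to g$ boundedly and pointwise, dominated convergence
gives
\begin{equation}\label{eq:duh}
\E g(Y_s)=u_s(0)+\int_0^s\E\,\Xi_{s-v}(Y_v)dv.
\end{equation}
On the support of $g$,
$|\varphi_{sa_z}(z)-\varphi_{sc}(z)|\lesssim\sD|z|\varphi_{2\sigma_0^2s}(z)$.
Thus $|\E g(Y_s)-\int g\varphi_{sc}|\lesssim\theta\norm g_\infty$. Both laws give
mass $O(\Delta)$ to $\{|z|\ge\Delta^{-1/2}\}$. Hence the law of $Y_s$ is within
$O(\theta)$ of $\mathscr N(0,sc)$ in total variation, uniformly in $s\le1$.
Inserting this in \eqref{eq:duh},
\begin{equation}\label{eq:duh2}
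\E g(Y_1)=u_1(0)+\int_0^1\!\!\int\varphi_{sc}(y)\Xi_{1-s}(y)\,dy\,ds
+O(\theta^2\norm g_*).
\end{equation}

\paragraph{Computation of the first order term.}
Assume now that $g$ vanishes outside $[-2K,2K]$. On its support,
$\varphi_{ta_z}-\varphi_{tc}$ satisfies \eqref{eq:gauss} with an extra factor
$K\sD$. Replacing $\varphi_{ta_z}$ by $\varphi_{tc}$ in $\Xi_t$ therefore changes
\eqref{eq:duh2} by $O(K\sD\,\theta\norm g_*)$. Replacing next $\bar b_y,\xi_y$ by
$\bar b(x),\xi(x)$ changes $\Xi_t(y)$ by at most a constant times
\[
\big(\Delta|y|t^{-1/2}+\tau(\sD|y|)^{\beta\wedge1}t^{-\beta/2}\big)\norm g_{(t)},
\]
and so changes \eqref{eq:duh2} by $O(\theta^2\norm g_*)$. The drift and jump
operators now commute with convolutions. Their contribution is
$(\sD\,\bar b(x)\partial+J_{\xi(x)})(g*\varphi_c)(0)$, which gives the last two
terms of \eqref{eq:f}. For the remaining term, we use
\begin{equation}\label{eq:bridge}
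\Gamma_c(y,z):=\int_0^1\varphi_{sc}(y)\varphi_{(1-s)c}(z-y)ds
=\frac1c\int_{|y|+|z-y|}^\infty\varphi_c(v)dv.
\end{equation}
This holds because, after multiplication by $c$, both sides have Laplace
transform $e^{-(|y|+|z-y|)\sqrt{2p}}/(2p)$ in $c$. For $z\ne y$,
$\partial_z^2\Gamma_c=k_c$. Fubini's theorem, justified by \eqref{eq:gauss},
gives the second term of \eqref{eq:f}. We have shown that
$|\E g(Y_1)-\int gf_x|\lesssim K\theta^2\norm g_*$, and duality ends the proof.

\subsection{Proof of Lemma \ref{lem:D}}

Take $\lambda=1$. The first bound holds because $a$ is Lipschitz. Put
$d_v(x)=a(x+v)+a(x-v)-2a(x)$. Since $\kappa$ is even,
$\Dk[\kappa](x)=\frac12\int\kappa_{a(x)}(y)\,d_{\sD y}(x)dy$. If $t$ has compact
support and total variation $\mathrm{TV}(t)$ on $\mathbb R$, then
\begin{equation}\label{eq:parts}
\Big|\int t\,d_v\Big|=\Big|\int(t(x+v)-t(x))(a(x+v)-a(x))dx\Big|
\lesssim v^2\,\mathrm{TV}(t).
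\end{equation}
The choice $t(x)=\one_T(x)\kappa_{a(x)}(y)$ has
$\mathrm{TV}(t)\lesssim e^{-|y|}$ and gives the second bound.

Let $h=2^{-m}$. The operator $\Pi_m$ commutes with multiplication by a function
that is constant on each dyadic interval of length $h$. Freezing
$\kappa_{a(x)}(y)$ on these intervals, we get in $L^2(A_1)$
\[
\norm{(I-\Pi_m)(\kappa_{a(\cdot)}(y)d_v)}\lesssim
e^{-|y|}\big(\norm{(I-\Pi_m)d_v}+h\norm{\Pi_md_v}\big).
\]
The first norm on the right is at most $4\,\bias_m$ if $|v|\le1$, and it is
$O(v^2)$ otherwise. The orthonormal Legendre basis of $S_m$ on $A_1$ has
$O(1/h)$ elements, each of total variation $O(h^{-1/2})$. So \eqref{eq:parts}
gives $h\norm{\Pi_md_v}\lesssim v^2$. Take $v=\sD y$ and integrate in $y$.

\subsection{Proof of Lemma \ref{lem:design}}

Let $T\subset A_3$ be an interval. Choose a convex $C^2$ function $\chi_T$ with
$\chi_T(0)=\chi_T'(0)=0$, $\chi_T''\ge\one_T$ and $\int\chi_T''\le2|T|$. Multiply
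it by a fixed smooth cut-off equal to $1$ on $A_3$. The product $\chi$ has a
fixed compact support, $|\chi|+|\chi'|\lesssim|T|$ and $\chi''\ge\one_T-C|T|$. By
Taylor's formula for the jump part, the generator $\mathcal L$ of $X$ satisfies
$\mathcal L\chi\ge\one_T/(2R^2)-C'|T|$. Dynkin's formula yields
\begin{equation}\label{eq:occ}
\sup_x\E_x\int_0^t\one_T(X_s)ds\lesssim(1+t)|T|.
\end{equation}
In particular $\pi(T)\lesssim|T|$, so that $\pi(B)\asymp w$ for each bin $B$.

Let $q=\lceil2R\ell/\Delta\rceil$ and
$\Sigma=\sum_{k=0}^{q-1}\one_B(X_{k\Delta})$. Take $T=B+[-C\sD,C\sD]$ with $C$
large. By Chebyshev's inequality, $\Prob_x(X_s\in T)\ge1/2$ for $x\in B$ and
$s\le\Delta$. Hence $\one_B(x)\le2\Delta^{-1}\E_x\int_0^\Delta\one_T(X_s)ds$, and
\eqref{eq:occ} gives $\Sigma_*:=\sup_x\E_x\Sigma\lesssim\ell/\sD$. Ordering the
indices in $\Sigma^i$ and using the Markov property $i-1$ times, we get
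$\E\Sigma^i\le i!\,\Sigma_*^{i-1}\E\Sigma$.

By Bernstein's inequality under moment conditions, a sum of $p\asymp n/q$
independent copies of $\Sigma$ lies between $p\E\Sigma/2$ and $3p\E\Sigma/2$,
except with probability at most $2\exp(-p\E\Sigma/(20\Sigma_*))$. Here
$p\E\Sigma\asymp nw$, and the exponent has order at least
$nw\sD/\ell\asymp\sqrt{n\Delta}\ge\ell^{3/2}$.

Cut the time indices into blocks of length $q$, noting that
$q\lesssim n/\ell^2$. By Berbee's lemma (see \citet{viennet}), the blocks of a
given parity coincide with independent blocks of the same law, except with
probability at most $n\cdot Re^{-q\Delta/R}\le R/n$. Each half of the sample
contains $\asymp n/q$ even blocks, and $\asymp n/q$ blocks of each parity cover
the sample. A union bound over the $O(\sqrt n)$ bins concludes.

\subsection{Proof of Lemma \ref{lem:dec}}

We repeatedly use that $N^{-1}\sum_{k\in I_j}\one_{B_k}=1$ on $A_2$.

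Direct integration gives $\int k_c(y,z)dy=\varphi_c''(z)+2\varphi_c(z)/c$.
Taylor's formula gives
$\varphi_{a_z}(z)=\varphi_c(z)+\frac12(a_z-c)\varphi_c''(z)+O(\Delta)$. Let $g$
be even, bounded and supported in $[-K,K]$. The drift term of \eqref{eq:f} is
odd. So Proposition~\ref{prop:exp} shows that, for $x\in B_k\cap A$ and
$c=a(x)$,
\begin{equation}\label{eq:mean}
\E(g(Z_k)|\mathscr F_{k\Delta})=\int g\varphi_c+\Dk[\kappa^g](x)+\int gj_x
+O\big(K(w+\theta^2)\norm g_\infty\big),
\end{equation}
where
\[
\kappa^g_c(y)=\frac12\int g(z)k_c(y,z)dz-\frac1cg(y)\varphi_c(y).
\]
By \eqref{eq:k}, this is a kernel of size $O(\norm g_\infty)$.

For any bounded even $g$, the function $u=g*\varphi_c$ satisfies $u'(0)=0$, and
\begin{equation}\label{eq:gj}
\int gj_x=\Delta\int\big[u(\xi(x)\zeta/\sD)-u(0)\big]\nu(d\zeta).
\end{equation}
If $|g|\le\one_{|z|>K}$, then $|u''|\lesssim K^{-2}$ on $[-K/2,K/2]$. In this
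case $|u(y)-u(0)|\lesssim1\wedge(y/K)^2\le|y/K|^\beta$, so that
\begin{equation}\label{eq:tail}
\Big|\int gj_x\Big|\lesssim\tau K^{-\beta}\le\eta.
\end{equation}

\paragraph{Decomposition of $F_j$.}
Apply \eqref{eq:mean} to $g(z)=z^2\one_{|z|\le\ell}$ and set
$\rho(x)=\int gj_x$. The bounds on $\rho$ come from Proposition~\ref{prop:exp}.
In the first two terms of \eqref{eq:mean}, we may replace $g$ by $z^2$ at a cost
$O(e^{-\ell^2/C})=O(\eta)$. In the sense of distributions,
$\partial_z^2\Gamma_c=k_c-2c^{-1}\varphi_c(y)\delta_y$. The kernel associated
with $z^2$ is thus $\int\Gamma_c(y,z)dz=\int_0^1\varphi_{sc}(y)ds$, and the two
terms add up to $a+P$. Applied to $g^2$, \eqref{eq:mean} also gives
\begin{equation}\label{eq:var}
\E(g^2(Z_k)|\mathscr F_{k\Delta})\lesssim1+\ell^5\theta+\eta\lesssim1.
\end{equation}

\paragraph{Decomposition of $\Phi$.}
Apply \eqref{eq:mean} to $g(z)=\cos(\sqrt{2\Lambda}z)\one_{|z|\le K}$ and set
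$\kappa^\circ=\kappa^g$. By the Gaussian tail bound and \eqref{eq:tail}, the
indicator can be dropped from the first and third terms at a cost $O(\eta)$. By
\eqref{eq:gj}, their sum is then $e^{-\Lambda c}(1-\psi(x))$, where
\[
\psi(x)=\Delta\int\Big(1-\cos\big(\sqrt{2\Lambda/\Delta}\,\xi(x)\zeta\big)\Big)
\nu(d\zeta)\lesssim\tau\Lambda^{\beta/2}.
\]

\paragraph{Decomposition of $U_j$.}
Let $\beta\le5/4$. We have $U_j+1-M=\bar p$, where
\[
\bar p(x)=\frac1N\sum_{k\in I_j}\int_{-K}^K\one_{B_k}(x-\sD z)\,
p_{X_{k\Delta}}(z)dz.
\]
Replace each $p_{X_{k\Delta}}$ by $f_{X_{k\Delta}}$. By the Cauchy--Schwarz
inequality, the squared $L^2(A_1)$ norm of the error is at most
\[
2K\,\frac wN\sum_{k\in I_j}
\norm{p_{X_{k\Delta}}-f_{X_{k\Delta}}}^2_{L^2([-K,K])}
\lesssim K^3\theta^4\lesssim\eta^2.
\]
Replacing then $f_{X_{k\Delta}}(z)$ by $f_{x-\sD z}(z)$ costs
$O(K(w+\theta^2))$. We are left with $\int_{-K}^Kf_{x-\sD z}(z)dz$. Put
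$c=a(x)$. Uniformly in $x\in A_1$ and $|z|\le K$,
\begin{align*}
f_{x-\sD z}(z)={}&\varphi_c(z)+\frac12\int\big(a(x+\sD v)-c\big)k_c(z+v,z)dv\\
&+\sD\,\bar b(x)\frac zc\varphi_c(z)+j_x(z)+O(K\theta^2).
\end{align*}
Indeed, the first term is exact. Moving the argument of $a$, $\bar b$ and $\xi$
from $x-\sD z$ to $x$ costs $O(K\Delta)$ in the next two terms and
$O(\tau(K\sD)^{\beta\wedge1})$ in the last one.

We integrate over $|z|\le K$. Since $\int k_c(z+v,z)dz=2\varphi_c(v)/c$, the
first two terms give $1+Q(x)+O(e^{-K^2/C})$. The third term is odd. The fourth
gives $O(\eta)$, by $\int j_x=0$ and \eqref{eq:tail}. With \eqref{eq:orders}, we
obtain $\norm{\bar p-1-Q}\lesssim\eta$.

\paragraph{Bound of the noise.}
Let $t$ be deterministic or, if $j=2$, a function of the first sweep with
bounded norm. Then $t\one_{k\in I_j}$ is $\mathscr F_{k\Delta}$-measurable, and
$\langle M,t\rangle$ is a sum of martingale differences. For $F_j$ and $\Phi$,
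\eqref{eq:var} and the boundedness of the cosine give
\[
\E\langle M,t\rangle^2\lesssim\frac1N\E\sum_B\Big(\int_Bt\Big)^2
\le\frac wN\E\norm t^2\lesssim\frac{\E\norm t^2}n.
\]
For $\Phi$, the quadratic variation of $M(x)$ is at most $4/N$. Burkholder's
inequality gives $\E M(x)^4\lesssim N^{-2}\lesssim1/n$. For $U_j$,
\[
\E\langle M,t\rangle^2\le\frac w{N^2}\E\sum_{k\in I_j}\one_{|Z_k|\le K}
\int_{B_k}t^2(x+\sD Z_k)dx=\frac wN\E\int_{A_1}t^2\bar p.
\]
The squares of the Legendre basis of $S_m$ sum to $O(D_m)$, and
$\int\bar p\le5$. Summing over this basis bounds $\E\norm{\Pi_mM}^2$. If
$t\in S_m$ and $\norm t\le1$, then $\norm t_\infty\lesssim n^{1/4}$ and
$\int t^2\bar p\lesssim1+n^{1/4}\eta$. Finally,
$n^{-1}(1+n^{1/4}\eta)\lesssim\eta^2/\ell$ because $\eta\ge K^3/\sqrt n$.

\subsection{Proof of Proposition \ref{prop:holdout}}

Fix $m$ and put $t_{m'}=\Pi_{m'}V_1$. Let $u_{m'}$ be $t_{m'}-t_m$ divided by
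its norm, or $0$ if this norm vanishes. With $M$ the noise of $V_2$, the
definition of $\hat m$ gives
\begin{align*}
\norm{t_{\hat m}-V}^2&\le\norm{t_m-V}^2+2\langle t_{\hat m}-t_m,V_2-V\rangle\\
&\le\norm{t_m-V}^2+2\norm{t_{\hat m}-t_m}
\Big(C\eta+\max_{m'}|\langle M,u_{m'}\rangle|\Big).
\end{align*}
Hence $\norm{t_{\hat m}-V}^2\lesssim\norm{t_m-V}^2+\eta^2+
\sum_{m'}\langle M,u_{m'}\rangle^2$. The sum has $O(\ell)$ terms, each of mean
$O(\eta^2/\ell)$ by Lemma~\ref{lem:dec}. We conclude with \eqref{eq:fixed}.

\subsection{Proof of Theorem \ref{thm:upper}}

On $\Omega_n$, $\hat N$ is one of the $O(1)$ powers of $2$ in $[c_1nw/2,nw]$. On
the same event, $\norm t_n\lesssim\norm t$ for functions $t$ that are constant on
the bins. Moreover $|\Av_wa-a|\lesssim w\lesssim\eta$, and $\Omega_n^c$
contributes $O(1/n)$ to the risk. So it is enough to prove, for each
deterministic $N\asymp nw$ and each $m\in\mathscr M_n$, that
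\[
\E\norm{\hat a-a}^2\lesssim\mathcal O_m:=\bias_m^2+D_m/n+\mathcal E_n.
\]
We may assume $2^m\ge K$, since $\bias_m$ is non-increasing and
$K/n\lesssim\mathcal E_n$. We have
\begin{equation}\label{eq:split}
\hat a-a=(I-\Av_{1/K})(\tilde a-a-\rho)+(I-\Av_{1/K})\rho
+\Av_{1/K}(\check a-a).
\end{equation}
By the H\"older bound on $\rho$,
\begin{equation}\label{eq:rho}
\norm{(I-\Av_{1/K})\rho}+\norm{(I-\Pi_m)\rho}\lesssim\tau\ell^3K^{-\epsilon}
\lesssim G\eta.
\end{equation}
This settles the second term of \eqref{eq:split}.

\paragraph{Bound of $\tilde a-a-\rho$.}
Put $e=\hat F-a-P-\rho$, and extend $Q$ by $0$ outside $A_1$. We claim that
\begin{equation}\label{eq:pilots}
\E\norm e^2+\E\norm{\hat Q-Q}_{L^2(\mathbb R)}^2\lesssim\mathcal O_m.
\end{equation}
For $e$, this follows from Proposition~\ref{prop:holdout}, Lemma~\ref{lem:D} and
\eqref{eq:rho}. The same results apply to $\hat Q$ if $\beta\le5/4$, since
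$|Q|\le\ell\sD$ and clipping can only reduce the error. If $\beta>5/4$, then
$|\hat Q-Q|\le2\ell\sD\le2\ell\tau\Delta^{1/8}\lesssim\eta$.

Fix $x\in A$ and $c=a(x)$. For $x'\in\mathbb R$, let
\[
Q_c(x')=c^{-1}\int\big(a(x'+\sD y)-a(x')\big)\varphi_c(y)dy.
\]
This function is Lipschitz and is $O(\sD)$. So $s\mapsto s^2\mathcal H_sQ_c(x)$
has Lipschitz constant $O(\sD)$ on $[0,\sigma_0]$. By \eqref{eq:H}, its value at
$s=\sigma(x)$ is $P(x)$. Furthermore $|Q(x')-Q_c(x')|\lesssim\sD|x'-x|$ for all
$x'$; outside $A_1$, this holds because $|x'-x|\ge1$. Thus
$\mathcal H_sQ(x)=\mathcal H_sQ_c(x)+O(\Delta)$. As
$|\hat s-\sigma|\le R|\hat F-a|$, we obtain on $A$
\[
|\hat s^2\mathcal H_{\hat s}Q-P|\lesssim\Delta+\sD\,|\hat F-a|
\lesssim|e|+\ell^3\theta^2.
\]
The decay of $H$ implies that $\sup_s|\mathcal H_sf|$ is bounded, almost
everywhere and up to a constant, by the Hardy--Littlewood maximal function of
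$f$. The maximal operator is bounded on $L^2(\mathbb R)$. Since
\[
\tilde a-a-\rho=e-\hat s^2\mathcal H_{\hat s}(\hat Q-Q)
-(\hat s^2\mathcal H_{\hat s}Q-P),
\]
inequality \eqref{eq:pilots} gives
$\E\norm{\tilde a-a-\rho}^2\lesssim\mathcal O_m$.

\paragraph{Bound of $\Av_{1/K}(\check a-a)$.}
For $y_0\ge1/G$ and all real $y$,
\[
\Big|\ln\Big(y\vee\frac1{2G}\Big)-\ln y_0-\frac{y-y_0}{y_0}\Big|
\le6G^2(y-y_0)^2.
\]
This is Taylor's formula if $y\ge1/(2G)$. Otherwise, the left-hand side is at
most $3G|y-y_0|$, and $2G|y-y_0|\ge1$. Take $y=\Phi$ and $y_0=e^{-\Lambda a}$.
By Lemma~\ref{lem:dec}, $y-y_0=M+O(\ell\theta+\eta)$. By \eqref{eq:orders},
$G^2(\ell\theta+\eta)^2\lesssim G\eta$. Therefore
\[
\check a-a=\frac\psi\Lambda-\Dk[\Lambda^{-1}e^{\Lambda c}\kappa_c^\circ]
-\Lambda^{-1}e^{\Lambda a}M+O(G\eta+G^2M^2).
\]
The first term is
$O(\tau\Lambda^{\beta/2-1})=O((\Delta/\ell)^{1-\beta/2})$. The kernel in the
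second term has size $O(G)$. By Lemma~\ref{lem:D}, the averages of this term are
$O(KG\Delta)=O(\eta)$. For the noise, Lemma~\ref{lem:dec} gives
\[
\E\norm{\Av_{1/K}(e^{\Lambda a}M)}^2\lesssim KG^2/n,\qquad
\E\norm{G^2M^2}^2\lesssim G^4/n.
\]
Hence $\E\norm{\Av_{1/K}(\check a-a)}^2\lesssim\mathcal E_n$, and
\eqref{eq:oracle} is proved.

For the second form of the bound, only \eqref{eq:pilots} changes. We use there
$|P|\lesssim\sD$ and $|\hat Q-Q|\le2\ell\sD$ instead of the last inequality of
Lemma~\ref{lem:D}. For the rate, take $2^m\asymp n^{1/(2\alpha+1)}$ in
\eqref{eq:oracle} and note that
$\Delta^{-\epsilon}/n\le n^{\epsilon-1}\le n^{-2\alpha/(2\alpha+1)}$.

\subsection{Proof of Theorem \ref{thm:lower}}

We take $b(x)=-x$ and put $\nu_*=(\delta_1+\delta_{-1})/2$. The constants in the
verification of A\ref{A1} and A\ref{A2} below do not depend on $R$.

\subsubsection*{The term $(\Delta/\ell)^{2-\beta}$}

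We adapt the idea of \citet{jacodreiss}, which is to make two characteristic
exponents agree on a long interval. Let $\chi$ be a smooth even function with
compact support and values in $[0,1]$, equal to $1$ on $[-1,1]$. Let $g$ be the
even Schwartz function with Fourier transform $-u^2\chi(u)/2$. Put
$u_0=\sqrt{48\ell/\Delta}$, $d=u_0^{\beta-2}$ and
$\mathfrak m(dz)=u_0^{\beta+1}g(u_0z)dz$. Then
\[
\int(1-\cos uz)\,\mathfrak m(dz)=\frac d2u^2\chi(u/u_0),\qquad
\int|z|^\beta|\mathfrak m|(dz)\lesssim1,\qquad
\int z^2|\mathfrak m|(dz)\lesssim d.
\]
In model $0$, $\sigma^2=1+d$ and $\xi L$ has L\'evy measure
$\nu_*+\mathfrak m^-$. In model $1$, $\sigma^2=1$ and $\xi L$ has L\'evy measure
$\nu_*+\mathfrak m^+$. The constant $\xi\in[1,2]$ is determined by
$\int z^2\nu(dz)=1$. Both models satisfy A\ref{A1}.

In each model, $X_t$ is the sum of $e^{-t}X_0$, a Gaussian variable of variance
at least $(1-e^{-2t})/2$ and a centred variable of bounded variance, all
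independent. So for $t\ge1$ the laws of $X_t$ started from $x$ and $x'$ are
within $Ce^{-t}|x-x'|$ in total variation. The same decomposition shows that
$\pi$ has bounded variance and is bounded from below on $A_2$. This gives
A\ref{A2}.

The characteristic exponents $\Psi_0,\Psi_1$ of $\sigma W+\xi L$ agree on
$[-u_0,u_0]$. They satisfy $\Psi_i(u)\ge u^2/2$ and $|\Psi_i'(u)|\lesssim|u|$.
The sample is equivalent to the $n+1$ independent variables $X_0$ and
$X_{(k+1)\Delta}-e^{-\Delta}X_{k\Delta}$. Their characteristic functions are
$\phi_i(u)=\exp(-\int_0^t\Psi_i(ue^{-s})ds)$, with $t=\infty$ or $t=\Delta$.
These agree on $[-u_0,u_0]$, and
$|\phi_i(u)|+|\phi_i'(u)|\lesssim(1+|u|)e^{-\Delta u^2/8}$. By the
Cauchy--Schwarz inequality and Plancherel's formula, the corresponding densities
satisfy
\[
\norm{p_0-p_1}_{L^1}^2\lesssim\norm{\phi_0-\phi_1}_{L^2}^2
+\norm{\phi_0'-\phi_1'}_{L^2}^2\lesssim\Delta^{-3/2}e^{-\Delta u_0^2/8}
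\le n^{-9/2}.
\]
The two laws of the sample are thus within $O(n^{-5/4})$ in total variation. Le
Cam's two-point argument gives the lower bound
$d^2\asymp(\Delta/\ell)^{2-\beta}$.

\subsubsection*{The term $n^{-2\alpha/(2\alpha+1)}$}

We may assume that this term is the larger one. With
$D=\lceil n^{1/(2\alpha+1)}\rceil$, we then have
$n\Delta^2\le D\Delta^\beta\ell^2=o(D)$. Fix a non-zero smooth function $\phi$,
supported in $(0,1)$, with $0\le\phi\le1$. Let $h=c_0D^{-\alpha}$, where
$c_0\le1$ is a small constant. For $\omega\in\{0,1\}^D$, take $\xi=1$,
$\nu=\nu_*$ and
\[
\sigma_\omega^2(x)=1+h\sum_{j=0}^{D-1}\omega_j\phi(Dx-j).
\]
The Lipschitz and Besov norms of these functions are bounded, and $X$ is a
continuous diffusion between its jumps.

We compute the transitions of this diffusion with the Lamperti transform and
Brownian bridges, as in \citet{dcfz}. Let $S(x)=\int_0^xdv/\sigma_\omega(v)$.
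Between the jumps, $Y=S(X)$ solves $dY=(\mu+\Upsilon')(Y)ds+dW$, where
\[
\mu(S(x))=-x/\sigma_\omega(x),\qquad
\Upsilon(S(x))=-\tfrac12\ln\sigma_\omega(x).
\]
The function $\mu$ is uniformly Lipschitz, $|\Upsilon|\le h$ and
$|\Upsilon'|\lesssim1$. By \eqref{eq:bridge}, a Brownian bridge from $0$ to $z$
in time $t$ has mean occupation density $y\mapsto t\Gamma_t(y,z)/\varphi_t(z)$.
The derivative of this function has total variation $8$. It\^o's formula and two
integrations by parts give, for any Brownian bridge $Y$,
\begin{equation}\label{eq:ups}
\Big|\E\int_0^t\Upsilon'(Y)dY\Big|
=\Big|\Upsilon(Y_t)-\Upsilon(Y_0)-\frac12\E\int_0^t\Upsilon''(Y_s)ds\Big|\le6h.
\end{equation}

\paragraph{Verification of A\ref{A2}.}
The transition density of $Y$ at time $1$ is the Gaussian one multiplied by the
bridge expectation of
$\exp(\int(\mu+\Upsilon')dY-\frac12\int(\mu+\Upsilon')^2ds)$. For end points in a
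compact set, the exponent has bounded mean, by \eqref{eq:ups} and It\^o's formula
for $\int\mu(Y)dY$. By Jensen's inequality, the density is uniformly bounded from
below on compact sets. There is no jump on $[0,1]$ with probability $e^{-1}$, so
the transition kernel of $X$ has the same property. Also
$\mathcal Lx^2\le3-2x^2$.

Under these minorization and drift conditions, Harris' theorem \citep{hm} gives
an invariant law $\pi$ whose total variation distance to the law of $X_t$ given
$X_0=x$ is at most $C(1+x^2)e^{-t/C}$. The constant depends only on those of the
two conditions. Since $\int x^2d\pi\le3/2$, the mixing bound and the lower bound
on $\pi$ follow. For any interval $T$, the convex function $\chi_T$ from the
proof of Lemma~\ref{lem:design} satisfies
$\mathcal L\chi_T(x)\ge\frac12\one_T(x)-2|T||x|$. Integrating against $\pi$ shows
that $\pi$ has a uniformly bounded density. Therefore its Kullback--Leibler
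divergence from $\mathscr N(0,1)$ is $O(1)$.

\paragraph{Bound of the divergence of one transition.}
Start the continuous diffusion at $x$, let $t\le\Delta$ and put
$\mu_0=\mu(S(x))$. Let $q_0$ be the law of $Y_t$. Let $q_1$ and $q_2$ be the laws
obtained with the drifts $\mu_0+\Upsilon'$ and $\mu_0$. Let $q_3$ be the image
under $S$ of $\mathscr N(x',t)$, where $x'=(1-t)x$. By Girsanov's theorem,
\[
\KL(q_0,q_1)\le\frac12\E\int_0^t(\mu(Y_s)-\mu_0)^2ds\lesssim t^2(1+x^2).
\]
Under the drift $\mu_0$, the likelihood ratio of the path for the drift
$\mu_0+\Upsilon'$ is a stochastic exponential with bounded integrand. It equals
$1+\int_0^t\Upsilon'(Y)(dY-\mu_0ds)$, up to a term of $L^2$ norm $O(t)$.
Conditioning on $Y_t$ and using \eqref{eq:ups}, we get
$\chi^2(q_1,q_2)\lesssim h^2+t^2(1+x^2)$.

Since $\sigma_\omega=1$ outside $[0,1]$,
\[
|S(y)-S(x)-t\mu_0-(y-x')|\le h|y-x'|+2ht.
\]
So $|\ln(dq_2/dq_3)|\lesssim h(1+(y-x')^2/t)$ at the point $S(y)$, and
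$\chi^2(q_2,q_3)\lesssim h^2$. The variational formula for the entropy gives, for
any three laws, $\KL(q,q'')\le2\KL(q,q')+\chi^2(q',q'')$. Using it twice,
\begin{equation}\label{eq:KL}
\KL(q_0,q_3)\lesssim h^2+\Delta^2(1+x^2).
\end{equation}

\paragraph{Conclusion.}
Add to the data the path of $L$ on $[0,n\Delta]$ and the left limits of $X$ at
its jump times. This can only decrease the minimax risk. Call $\Prob_\omega$ the
law of the enlarged data. Given $L$, they consist of $X_0$ and of successive
transitions of the continuous diffusion, each of length at most $\Delta$. There
are $n+n\Delta$ transitions on average.

Let $\mathbb Q$ be the law with the same $L$, with $X_0\sim\mathscr N(0,1)$ and
with transitions $\mathscr N((1-t)x,t)$. It does not depend on $\omega$. By
stationarity and the compensation formula, the sum of the squared starting
points has mean $O(n)$ under $\Prob_\omega$. The chain rule and \eqref{eq:KL}
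give
\[
\KL(\Prob_\omega,\mathbb Q)\lesssim1+nh^2+n\Delta^2\le c_0^2D+o(D),
\]
with a constant independent of $c_0$. By the Varshamov--Gilbert lemma, there are
at least $2^{D/8}$ sequences $\omega$ at mutual Hamming distances at least $D/8$.
The corresponding functions $\sigma^2_\omega$ are at squared distances at least
$h^2\norm\phi^2/8$. For $c_0$ small, Fano's lemma (see \citet{tsybakov},
Chapter~2) bounds the minimax risk from below by a multiple of
$h^2\asymp n^{-2\alpha/(2\alpha+1)}$.

\begin{thebibliography}{99}

\bibitem[A\"it-Sahalia and Jacod(2007)]{asj}
A\"it-Sahalia, Y. and Jacod, J. (2007) Volatility estimators for discretely
sampled L\'evy processes. \emph{Ann. Statist.}, 35, pp. 355--392.

\bibitem[Amorino et~al.(2022)]{adgl}
Amorino, C., Dion-Blanc, C., Gloter, A. and Lemler, S. (2022) On the
nonparametric inference of coefficients of self-exciting jump-diffusion.
\emph{Electron. J. Stat.}, 16. arXiv:2011.12387.

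\bibitem[Bull(2014)]{bull}
Bull, A.D. (2014) Estimating time-changes in noisy L\'evy models.
\emph{Ann. Statist.}, 42. arXiv:1312.5911.

\bibitem[Chorowski(2018)]{chorowski}
Chorowski, J. (2018) Nonparametric volatility estimation in scalar diffusions:
optimality across observation frequencies. \emph{Bernoulli}, 24,
pp. 2934--2990.

\bibitem[Comte et~al.(2007)]{cgr}
Comte, F., Genon-Catalot, V. and Rozenholc, Y. (2007) Penalized nonparametric
mean square estimation of the coefficients of diffusion processes.
\emph{Bernoulli}, 13, pp. 514--543.

\bibitem[Dacunha-Castelle and Florens-Zmirou(1986)]{dcfz}
Dacunha-Castelle, D. and Florens-Zmirou, D. (1986) Estimation of the
coefficients of a diffusion from discrete observations. \emph{Stochastics}, 19,
pp. 263--284.

\bibitem[DeVore and Lorentz(1993)]{devore}
DeVore, R.A. and Lorentz, G.G. (1993) \emph{Constructive approximation}.
Springer, Berlin.

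\bibitem[Gobet et~al.(2004)]{ghr}
Gobet, E., Hoffmann, M. and Rei{\ss}, M. (2004) Nonparametric estimation of
scalar diffusions based on low frequency data. \emph{Ann. Statist.}, 32,
pp. 2223--2253.

\bibitem[Hairer and Mattingly(2011)]{hm}
Hairer, M. and Mattingly, J.C. (2011) Yet another look at Harris' ergodic
theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random
Fields and Applications VI}, pp. 109--117. Birkh\"auser, Basel.

\bibitem[Hoffmann(1999)]{hoffmann}
Hoffmann, M. (1999) Adaptive estimation in diffusion processes.
\emph{Stochastic Process. Appl.}, 79, pp. 135--163.

\bibitem[Jacod and Rei{\ss}(2014)]{jacodreiss}
Jacod, J. and Rei{\ss}, M. (2014) A remark on the rates of convergence for
integrated volatility estimation in the presence of jumps.
\emph{Ann. Statist.}, 42, pp. 1131--1144.

\bibitem[Jacod and Todorov(2014)]{jacodtodorov}
Jacod, J. and Todorov, V. (2014) Efficient estimation of integrated volatility
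in presence of infinite variation jumps. \emph{Ann. Statist.}, 42.
arXiv:1405.7483.

\bibitem[Mancini and Ren\`o(2011)]{mancinireno}
Mancini, C. and Ren\`o, R. (2011) Threshold estimation of Markov models with
jumps and interest rate modeling. \emph{J. Econometrics}, 160, pp. 77--92.

\bibitem[Rei{\ss}(2013)]{reiss}
Rei{\ss}, M. (2013) Testing the characteristics of a L\'evy process.
\emph{Stochastic Process. Appl.}, 123. arXiv:1304.0877.

\bibitem[Schmisser(2013)]{schmisser}
Schmisser, \'E. (2013) Non parametric estimation of the diffusion coefficients
of a diffusion with jumps. arXiv:1311.6435. Journal version:
\emph{Stochastic Process. Appl.}, 129 (2019).

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.B. (2009) \emph{Introduction to nonparametric estimation}.
Springer, New York.

\bibitem[Viennet(1997)]{viennet}
Viennet, G. (1997) Inequalities for absolutely regular sequences: application to
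density estimation. \emph{Probab. Theory Related Fields}, 107, pp. 467--492.

\end{thebibliography}
\end{document}
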